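\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\title{Heterogeneous Beliefs in Network Games:\\ A Short Proof that Smooth Fictitious Play Converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Soh and Piliouras showed that smooth fictitious play with heterogeneous beliefs converges to Quantal Response Equilibria in weighted zero-sum network games and in coordination games on stars. Their proof passes through a partial differential equation, a moment closure, a Lyapunov analysis of homogeneous systems, and the theory of asymptotically autonomous systems. We give a direct proof by calculus. Heterogeneity is a decaying error term in one identity for the strategies played, and each class of games is settled by testing this identity against one vector. The only non-elementary ingredient is Brouwer's theorem, for the existence of an equilibrium. The same proof covers the exact dynamics, the moment-closed dynamics and the discrete-time process. It gives a rate in competitive games and allows any graph in coordination games.
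\end{abstract}

\section{Introduction}

In smooth fictitious play (SFP), an agent averages what it has seen of its opponents and plays a logit response to that average. When the players are populations, agents in the same role may start from different beliefs. Average play is then no longer the response to the average belief, so the mean beliefs do not follow the classical logit dynamics.

Hu, Soh and Piliouras \cite{hsp} studied this situation on networks. Their main result (Theorems 3--5 and Corollary 2 of \cite{hsp}) has two parts. In a weighted zero-sum game, SFP converges from all initial beliefs to a unique Quantal Response Equilibrium (QRE), which is globally asymptotically stable when beliefs are homogeneous. In a coordination game on a disjoint union of stars, it converges to the set of QRE.

Their proof derives a partial differential equation for the density of beliefs, extracts the first two moments, and discards the higher ones. It then constructs Lyapunov functions for homogeneous systems and transfers the conclusions to heterogeneous ones by a theorem of Thieme \cite{thieme}. This suggests a question:

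\emph{Can convergence be read off directly along a heterogeneous trajectory, without passing to a limiting system?}

\textbf{Model and Solutions.} We work in the model of \cite{hsp} and answer yes, using two observations. First, all agents average the same observations, so the difference between two beliefs obeys $\dot\delta=-\delta$ in logarithmic time. Every belief therefore follows the homogeneous dynamics up to an exponentially small error $\eps$ (Proposition \ref{prop:path}). Second, if $B$ is the scaled payoff matrix of the network, the logit response $x$ to such a belief satisfies
\[
\ip{z}{\dot x/x}=\ip{z}{Bx-\ln x+B\eps}
\]
for every vector $z$ tangent to the strategy space (Lemma \ref{le:identity}).

For competition we take $z=x-q$, where $q$ is a QRE (Theorem \ref{th:comp}). For coordination we take $z=\dot x$ (Theorem \ref{th:coord}). Either choice produces a dissipation term of size at least $\frac12\|z\|^2$, which absorbs the error through $|\ip{z}{B\eps}|\le\frac12\|z\|^2+\frac12\|B\eps\|^2$. Convergence follows by integration.

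Thus homogeneous and heterogeneous systems are handled by the same computation. We need no calculation with densities or moments, no invariance principle, and no theorem about limit sets of perturbed systems. In particular, we do not need the equilibria to be isolated, which is a hypothesis of the form of Thieme's theorem used in \cite{hsp}. Since logarithms are taken of logit responses and never of beliefs, we also need not keep beliefs away from the boundary of the simplex.

\paragraph{Related Works.}
The closest work is \cite{hsp}. A later paper by the same authors \cite{hsp2} also treats consensus and convergence under SFP; our comparisons and numbering refer only to \cite{hsp}. Fudenberg and Takahashi \cite{ft} had earlier given conditions under which heterogeneous beliefs merge and behave asymptotically like those of representative agents.

The Lyapunov functions of \cite{hsp} involve the entropy of beliefs and descend from Hofbauer and Hopkins \cite{hh} and Hofbauer and Sandholm \cite{hs}. Donmez and Sayin \cite{ds} add a tracking error to these functions and prove convergence in zero-sum and potential polymatrix games on arbitrary graphs, with one agent per vertex. They allow sampled actions, which we do not consider, and conclude by means of chain transitive sets and Sard's theorem.

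Our calculations borrow from the analysis of Q-learning. For $\eps=0$, Lemma \ref{le:identity} expresses the known link between SFP, perturbed replicator dynamics and smooth Q-learning; see Hopkins \cite{hopkins} and Leslie and Collins \cite{lc}. The error-free case of Equation \ref{eq:K} is due to Leonardos, Piliouras and Spendlove \cite[Theorem 4.1]{lps}, and Gao and Pavel \cite[Proposition 3]{gp} prove a closely related passivity inequality with arbitrary payoff input. The use of potential plus entropy along the strategies played goes back at least to Coucheney, Gaujal and Mertikopoulos \cite{cgm}.

We claim neither of these two functions as new. Our contribution is to apply them, with the error kept in, to the response to a single belief in a heterogeneous system. Quoting the results for the error-free dynamics would still leave the transfer to heterogeneous systems to be done, and that is the step we eliminate. Every calculation we use is carried out below.

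\section{Preliminaries}

\paragraph{Population Network Games.}
Each vertex $i$ of a finite graph $(V,E)$ is a population with a finite strategy set $S_i$ and simplex of mixed strategies $\Delta_i$. Let $\Delta=\prod_i\Delta_i\subset\R^d$, where $d=\sum_i|S_i|$. A vector in $\R^d$ has one block for each population; logarithms and quotients of vectors are taken coordinatewise. An edge $(i,j)$ carries payoff matrices $A_{ij}$ and $A_{ji}$, and we put $A_{ij}=0$ for all other pairs. The payoff of population $i$ at $x\in\Delta$ is $r_i(x)=\sum_jx_i^\top A_{ij}x_j$.

The game $\Gamma$ is \emph{competitive} if $\sum_i\omega_ir_i$ vanishes on $\Delta$ for some weights $\omega_i>0$. It is a \emph{coordination} game if $A_{ij}=A_{ji}^\top$ for all $i,j$. Except when treating competitive games, we take $\omega_i=1$. Fix a rationality parameter $\beta\ge0$, let $B$ be the block matrix $(\beta A_{ij})$, and set
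\[
\ip{a}{b}=\sum_i\omega_i\,a_i^\top b_i,\qquad \|a\|^2=\ip aa,\qquad
T=\Big\{z\in\R^d:\sum_{s\in S_i}z_{is}=0\text{ for all }i\Big\}.
\]
In a competitive game $\ip{x}{Bx}=0$ on $\Delta$. In a coordination game $B$ is symmetric.

\paragraph{Smooth Fictitious Play.}
The logit response $f:\R^d\to\Delta$ is
\[
f_{is}(\mu)=\frac{\exp\big((B\mu)_{is}\big)}{\sum_{s'\in S_i}\exp\big((B\mu)_{is'}\big)}.
\]
Its coordinates lie in $(0,1]$, and its partial derivatives of each order are polynomials in these coordinates. They are therefore bounded on $\R^d$; in particular, $f$ is Lipschitz. A \emph{QRE} is a fixed point of $f$ \cite{mp}. One exists by Brouwer's theorem: a continuous self-map of a nonempty compact convex subset of $\R^d$ has a fixed point.

Each population is a probability space of agents, finite or infinite, and $\mathbb E_i$ denotes the average over population $i$. Agent $k$ holds beliefs $\mu(k,t)\in\Delta$, whose initial values are arbitrary and measurable in $k$. For uniform notation we include beliefs about non-neighbors, which have no effect on play. An agent in population $i$ plays $f_i(\mu(k,t))$, so mean play is $\bar x_i(t)=\mathbb E_if_i(\mu(k,t))$. Given a common initial weight $\lambda\ge0$, each agent's beliefs obey
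\begin{equation}\label{eq:discrete}
\mu(t+1)=\mu(t)+\frac{\bar x(t)-\mu(t)}{\lambda+t+1}.
\end{equation}

\section{Belief Dynamics as Perturbed Logit Dynamics}\label{sec:belief}

Three continuous-time models appear in \cite{hsp}. In the \emph{exact dynamics}, each agent's beliefs obey
\begin{equation}\label{eq:exact}
\frac{d\mu}{dt}=\frac{\bar x(t)-\mu}{\lambda+t+1}.
\end{equation}
These curves are the characteristics of the continuity equation \cite[Equation 8]{hsp}, which transports the initial density along them. Given the mean play $\bar x(\cdot)$ of a system, call any solution of Equation \ref{eq:discrete} or \ref{eq:exact} that starts in $\Delta$ a \emph{belief path}. Belief paths stay in $\Delta$ by convexity. Both equations are affine and act block by block, so the true mean belief is a belief path too.

In the \emph{homogeneous dynamics} \cite[Equation 11]{hsp}, all agents share their beliefs:
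\begin{equation}\label{eq:homo}
\frac{d\mu}{dt}=\frac{f(\mu)-\mu}{\lambda+t+1}.
\end{equation}
Finally, the \emph{moment-closed dynamics} \cite[Equations 10 and 12]{hsp} is the following system for an approximate mean $\bar\mu$ and variances $v_{js}$:
\begin{equation}\label{eq:closed}
\frac{d\bar\mu}{dt}=\frac{1}{\lambda+t+1}\Big(f(\bar\mu)-\bar\mu+\frac12\sum_{j,s}v_{js}\frac{\partial^2f}{\partial\mu_{js}^2}(\bar\mu)\Big),
\qquad \frac{dv_{js}}{dt}=-\frac{2v_{js}}{\lambda+t+1}.
\end{equation}

We need only one property shared by all four models. From now on a dot denotes differentiation with respect to a new time $\tau$.

\begin{definition}
A \emph{perturbed logit path} with constant $C\ge0$ is a continuous, piecewise continuously differentiable curve $m:[0,\infty)\to\R^d$ that satisfies, away from its break points,
\begin{equation}\label{eq:path}
\dot m=x-m+\eps,\qquad x=f(m),\qquad \|\eps(\tau)\|\le Ce^{-\tau}.
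\end{equation}
\end{definition}

\begin{proposition}[\textbf{Heterogeneity as a Decaying Error}]\label{prop:path}
In any population network game, after a change of time with $\tau=\ln(t+1)+O(1)$, every belief path and every solution of Equation \ref{eq:homo} or \ref{eq:closed} is a perturbed logit path. Discrete paths are interpolated linearly. For Equation \ref{eq:homo} one can take $C=0$.
\end{proposition}

The reason is that $\bar x$ cancels when two belief paths are subtracted. Next we pass from the belief $m$ to the response $x$.

\begin{lemma}[\textbf{Dynamics of the Response}]\label{le:identity}
Along a perturbed logit path, at every time other than a break point and for every $z\in T$,
\begin{equation}\label{eq:identity}
\ip{z}{\dot x/x}=\ip{z}{Bx-\ln x+B\eps}.
\end{equation}
Moreover, $\ip{z}{Bq-\ln q}=0$ for every QRE $q$ and every $z\in T$.
\end{lemma}

Both statements are proved in Appendix A.

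\section{Convergence to Quantal Response Equilibria}

\subsection{Network Competition}\label{sec:comp}

\begin{theorem}[\textbf{Convergence in Network Competition}]\label{th:comp}
A competitive $\Gamma$ has exactly one QRE $q$. Along every perturbed logit path, $\|m-q\|$ and $\|x-q\|$ are $O(e^{-\tau/2})$. For the homogeneous dynamics, $q$ is globally asymptotically stable.
\end{theorem}

The proof, in Appendix B, takes $z=x-q$ in Equation \ref{eq:identity}. The left side becomes the derivative of a relative entropy, and the zero-sum condition removes the payoff term on the right. Proposition \ref{prop:path} translates the result back to the learning model.

\begin{corollary}\label{cor:comp}
In a competitive $\Gamma$, from any initial beliefs and in discrete or continuous time, the mean belief and each agent's beliefs converge to $q$, and each agent in population $i$ has a strategy converging to $q_i$. The moment-closed mean also converges to $q$. All these distances are $O(t^{-1/2})$.
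\end{corollary}

These two statements contain Theorems 3 and 4 and Corollary 2 of \cite{hsp}.

\subsection{Network Coordination}\label{sec:coord}

\begin{theorem}[\textbf{Convergence in Network Coordination}]\label{th:coord}
Let $\Gamma$ be a coordination game on any graph. Along every perturbed logit path, the distances from $m$ and from $x$ to the set of QRE tend to zero.
\end{theorem}

The proof, in Appendix C, takes $z=\dot x$. Now the right side of Equation \ref{eq:identity} is, up to the error, the derivative of a bounded function. Hence $\dot x$ is square integrable, which forces $x-m\to0$. Proposition \ref{prop:path} then gives the following.

\begin{corollary}
In a coordination $\Gamma$ on any graph, every orbit of the homogeneous dynamics and every moment-closed mean converges to the set of QRE. So do the true mean belief and each agent's beliefs, in discrete or continuous time.
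\end{corollary}

This contains Theorem 5 of \cite{hsp}, where the graph is a disjoint union of stars.

\section{Conclusions}

The convergence theorems for multi-population SFP follow from one identity and two choices of test vector. Heterogeneity enters only through the size of an error term, and so do moment closure and discretization. For coordination games the argument, like the theorem it reproves, does not say which equilibria are approached. The experiments of \cite{hsp} show that initial heterogeneity matters for that question.

\section*{Appendix A: Proofs for Section \ref{sec:belief}}

\subsection*{Proof of Proposition \ref{prop:path}}

In continuous time put $\tau=\ln\frac{\lambda+t+1}{\lambda+1}$, which removes the denominators $\lambda+t+1$.

\emph{Homogeneous and moment-closed dynamics.} Equation \ref{eq:homo} becomes Equation \ref{eq:path} with $\eps=0$. In Equation \ref{eq:closed} we get $v_{js}(\tau)=v_{js}(0)e^{-2\tau}$. The second derivatives of $f$ are bounded on $\R^d$, so $\eps=O(e^{-2\tau})$.

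\emph{Exact dynamics.} Let $m$ be a belief path. For each agent $k$, the difference $\delta=\mu(k,\cdot)-m$ satisfies $\dot\delta=-\delta$, so $\|\delta\|\le e^{-\tau}\operatorname{diam}\Delta$. Now $\dot m=\bar x-m$ is Equation \ref{eq:path} with
\[
\eps_i=\bar x_i-f_i(m)=\mathbb E_i\big[f_i(\mu(k,\cdot))-f_i(m)\big].
\]
This is $O(e^{-\tau})$ because $f$ is Lipschitz.

\emph{Discrete time.} Put $\alpha_t=1/(\lambda+t+1)\le1$ and $\tau_t=\sum_{u<t}\alpha_u=\ln(t+1)+O(1)$. Let $m$ take the values of the belief path at the times $\tau_t$ and be linear in between. After $t$ steps, differences of belief paths have been multiplied by $\prod_{u<t}(1-\alpha_u)\le e^{-\tau_t}$. For $\tau_t<\tau<\tau_{t+1}$ we have $\dot m=\bar x(t)-m(\tau_t)$, so with $g(\mu)=f(\mu)-\mu$,
\[
\eps(\tau)=\big[\bar x(t)-f(m(\tau_t))\big]+\big[g(m(\tau_t))-g(m(\tau))\big].
\]
The first bracket is $O(e^{-\tau_t})$ as before. The second is $O(\alpha_t)$, since $g$ is Lipschitz and $\|\dot m\|\le\operatorname{diam}\Delta$. On this interval both $e^{-\tau_t}$ and $\alpha_t$ are $O(e^{-\tau})$, uniformly in $t$. \qed

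\subsection*{Proof of Lemma \ref{le:identity}}

The vector $\ln f(\mu)-B\mu$ is constant on each block, hence orthogonal to $T$. Taking $\mu=q$ gives the second claim. Taking $\mu=m(\tau)$ gives $\ip{z}{\ln x}=\ip{z}{Bm}$ for each fixed $z\in T$. Differentiate this equality and then use it once more:
\[
\ip{z}{\dot x/x}=\ip{z}{Bx-Bm+B\eps}=\ip{z}{Bx-\ln x+B\eps}.
\]
This is Equation \ref{eq:identity}. \qed

\medskip
\emph{\textbf{Remarks:} At each time the identity holds for all $z\in T$, so $z$ may be chosen to depend on time. Break points do not affect the integrations below. We never require $m$ to lie in $\Delta$, so there is no need to check whether the moment-closed mean stays there.}

\section*{Appendix B: Proof for Section \ref{sec:comp}}

\subsection*{Proof of Theorem \ref{th:comp}}

For $p,p'\in\Delta$ with positive coordinates, let $D(p,p')=\ip{p}{\ln p-\ln p'}$ be the weighted relative entropy. Since $(a\ln a)''\ge1$ on $(0,1]$, Taylor's theorem gives $a\ln(a/b)-a+b\ge\frac12(a-b)^2$ for $a,b\in(0,1]$. Summing over coordinates with the weights $\omega_i$ gives $D(p,p')\ge\frac12\|p-p'\|^2$.

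Fix a QRE $q$, and put $z=x-q\in T$ and $K=D(q,x)$. The quadratic form $Q(y)=\ip{y}{By}$ vanishes on the convex set $\Delta$, so the parallelogram law gives
\[
Q(z)=2Q(x)+2Q(q)-4Q\big(\tfrac{x+q}2\big)=0.
\]
Because $\dot x\in T$, we have $\ip{x}{\dot x/x}=0$, and hence $\dot K=-\ip{q}{\dot x/x}=\ip{z}{\dot x/x}$. Subtracting the two identities of Lemma \ref{le:identity},
\begin{align}
\dot K&=Q(z)-\ip{x-q}{\ln x-\ln q}+\ip{z}{B\eps}\notag\\
&=-K-D(x,q)+\ip{z}{B\eps}\label{eq:K}\\
&\le-K-\tfrac12\|z\|^2+\ip{z}{B\eps}\;\le\;-K+\tfrac12\|B\eps\|^2.\notag
\end{align}
Multiply by $e^\tau$ and integrate, using $\|\eps\|\le Ce^{-\tau}$. With $R=(2K(0)+\|B\|^2C^2)^{1/2}$, we obtain
\[
\|x(\tau)-q\|\le\sqrt{2K(\tau)}\le Re^{-\tau/2}.
\]
By Equation \ref{eq:path}, the derivative of $e^\tau(m-q)$ is $e^\tau(x-q+\eps)$, whose norm is at most $(R+C)e^{\tau/2}$. Therefore
\begin{equation}\label{eq:rate}
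\|m(\tau)-q\|\le\big(\|m(0)-q\|+2R+2C\big)e^{-\tau/2}.
\end{equation}
Any QRE is a constant perturbed logit path, so it equals $q$ by Equation \ref{eq:rate}. For the homogeneous dynamics $C=0$, and $R^2=2D(q,f(m(0)))$ tends to zero as $m(0)\to q$. Thus Equation \ref{eq:rate} gives Lyapunov stability as well as global attraction. \qed

\section*{Appendix C: Proof for Section \ref{sec:coord}}

\subsection*{Proof of Theorem \ref{th:coord}}

Let $P=\frac12\ip{x}{Bx}-\ip{x}{\ln x}$, which is bounded because $x\in\Delta$. Since $B$ is symmetric and $\dot x\in T$, we have $\dot P=\ip{\dot x}{Bx-\ln x}$. Take $z=\dot x$ in Equation \ref{eq:identity}. The coordinates of $x$ lie in $(0,1]$, so
\[
\dot P=\ip{\dot x}{\dot x/x}-\ip{\dot x}{B\eps}\;\ge\;\|\dot x\|^2-\ip{\dot x}{B\eps}\;\ge\;\tfrac12\|\dot x\|^2-\tfrac12\|B\eps\|^2.
\]
Integrating shows that $\dot x$ is square integrable on $[0,\infty)$, and hence so is $h=\dot x-\eps$.

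By Equation \ref{eq:path}, the residual $w=x-m$ satisfies $\dot w=-w+h$. Solving this equation and applying the Cauchy--Schwarz inequality,
\[
\|w(\tau)-e^{-\tau}w(0)\|^2=\Big\|\int_0^\tau e^{u-\tau}h(u)\,du\Big\|^2\le\int_0^\tau e^{u-\tau}\|h(u)\|^2\,du.
\]
The right side tends to zero by dominated convergence, so $w=f(m)-m\to0$. Consequently $m=x-w$ is bounded, and each of its limit points is a fixed point of $f$. The distance from $m$ to the set of QRE therefore tends to zero, and the same holds for $x=m+w$. \qed

\end{document}
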